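\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\Esp}{E_{\mathrm{sp}}}

\begin{document}

\title{Erasure/List Decoding with Forney's Exponents\\ and Subexponential Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Forney's optimal erasure/list decoder sums exponentially many likelihoods, and its known simplifications still search exponentially many codewords. We show that its random coding exponents can be attained without such a search. The result holds for every discrete memoryless channel, every input composition, and every positive rate below the corresponding mutual information $I_W$. The codes have a Reed--Solomon outer code over a prime field and randomly chosen inner codes. In the erasure mode, for every threshold, they attain the exact exponents of the fixed composition ensemble with worst-case decoding time $e^{o(n)}$. In the list mode they attain these exponents for every threshold at which the list-size exponent is nontrivial. The expected time is then within a factor $e^{o(n)}$ of the larger of one and the random coding list size. The decoder finds the isolated terms of Forney's sum algebraically, and replaces the other terms by a bound that is valid for every channel output. In the erasure mode, at rate $R$, the expected time can be made polynomial whenever the undetected-error exponent is at most $I_W-R$.
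\end{abstract}

\section{Introduction}

A receiver that may refuse to decide, or may name several messages, can exchange one kind of failure for another. Forney \cite{Forney68} found the best way of doing so. A message is put on the list when its likelihood exceeds $e^{nT}$ times the sum of the likelihoods of all other messages. A non-negative threshold $T$ gives a decoder with erasures, and a negative one gives lists of variable size. Forney also bounded the resulting random coding exponents, and Somekh-Baruch and Merhav \cite{SBM11} determined them exactly.

The sum in this rule has exponentially many terms, and several substitutes for it have been studied. Forney suggested keeping only the largest term. Hashimoto \cite{Hashimoto99} combined that test with a threshold on the likelihood itself. Weinberger and Merhav \cite{WM14} analyzed a general class of threshold decoders, which includes the largest-term rule and rules whose threshold depends on the channel output only. These rules remove the summation, but the decoder must still go through the codebook. As noted in \cite{WM14}, they do not by themselves give an implementation. The question that remains is whether Forney's exponents require exponential decoding time.

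Concatenation \cite{Forney66} is the classical way to reduce decoding time. In its multilevel form it reaches the Blokh--Zyablov exponent \cite{BZ82}, even in linear time \cite{WL08}, but this falls short of the random coding exponent. Thommesen \cite{Thommesen87} showed that concatenated codes do reach the random coding exponent under maximum likelihood decoding, so the loss is due to the decoder. Erasure decoding adds a second difficulty. Finding the transmitted codeword is not enough, because the decoder must also verify that the remaining codewords have a small total likelihood. For large $T$ this has to be done on typical channel outputs, and not only on rare ones.

Algebraic decoding has recently advanced a great deal. Brakensiek, Chen, Putterman, Zhang and Zheng \cite{BCPZZ26} and Jeronimo \cite{Jeronimo26} list decoded Reed--Solomon codes over prime fields up to capacity in the Hamming metric. They interpolate with derivatives of the message polynomial that the receiver never observes. Binary low-density parity-check codes have since been list decoded up to capacity in subexponential time \cite{LDPC27}. These results concern the codewords in a Hamming ball. On a general discrete memoryless channel (DMC) the likelihood is not a function of Hamming distance, and Forney's sum may be dominated by exponentially many codewords, which cannot be listed quickly.

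This paper shows that exponential time is not needed. Fix a DMC, an input composition with mutual information $I_W$, and a rate $0<R<I_W$. For a single ensemble of concatenated codes we prove the following.
\begin{enumerate}
\item For every $T\ge0$, the exact random coding exponents are attained in worst-case time $e^{o(n)}$. A loss of at most $\epsilon(I_W-R)$ in both exponents reduces the time to $\exp(n^{1-\epsilon})$.
\item For $T<0$ they are attained too, except at thresholds so low that the list-size exponent is that of listing all possible codewords. The expected time is at most $e^{o(n)}$ times the larger of one and the random coding list size.
\item For $T\ge0$, the exact exponents are attained in polynomial expected time when the undetected-error exponent is at most $I_W-R$. Above this value we give an explicit sufficient condition for expected time $\exp(n^{\beta})$ with $\beta<1$.
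\end{enumerate}
To our knowledge, no subexponential decoder was known to attain Forney's exponents on a general DMC. We do not obtain polynomial worst-case time, and we do not claim that the random coding exponents are optimal among all codes. The inner codes are random, and the results are asymptotic.

The decoder splits Forney's sum into two parts. Codewords that are isolated, in a sense defined below, are listed. The others are replaced by a term that is computed from the inner codes and the channel output, without examining the outer code. A split of this kind underlies \cite{Hashimoto99} and the two regimes of \cite{WM14}. It also appears in soft-output guessing decoders \cite{GYMD23}, which replace the unexplored part of the sum by its ensemble mean. What is needed here is that the first part can be found in subexponential time, and that the second part bounds the true contribution, up to a factor $e^{o(n)}$, for every output. Both facts follow from one lemma on Reed--Solomon codes. Its proof uses the hidden derivatives and the weighted monomials of \cite{BCPZZ26}, and the soft multiplicities of Koetter and Vardy \cite{KV03}. We let the number of derivatives grow almost as fast as the field size, and we count the interpolation conditions closely enough that no rate is lost. The proof is given in full.

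Section \ref{sec:problem} contains the notation, the background and the code ensemble. Section \ref{sec:sum} defines the decoder and bounds the sum of likelihoods. Section \ref{sec:main} gives its exponents and running time, and Section \ref{sec:early} reduces the expected time. A numerical example appears in Section \ref{sec:example}. The proofs are collected in the Appendix.

\section{Problem Formulation}\label{sec:problem}

\subsection{Notation Conventions}

Logarithms are natural unless a base is shown, $[t]_+=\max\{t,0\}$, and $\I\{\cdot\}$ is an indicator. The channel $W$ has finite alphabets $\mathcal X$ and $\mathcal Y$. The joint type of two vectors $x,y$ is $\hat Q_{xy}$, and $I(Q)$ is the mutual information of a joint distribution $Q$.

For an input distribution $P$, let $\mathcal Q(P)$ be the set of joint distributions that have $X$-marginal $P$ and vanish wherever $W$ does. For such $Q$ put
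\[
D(Q)=D(Q_{Y|X}\|W|P),\qquad f(Q)=\sum_{x,y}Q(x,y)\ln W(y|x).
\]
On $\mathcal Q(P)$ the functions $D$ and $I$ are convex and $f$ is linear. We fix $P$ and write $I_W=I(P\times W)$. A \emph{pair} is $(\tilde Q,Q)\in\mathcal Q(P)^2$ with $\tilde Q_Y=Q_Y$. Since $D(Q)+f(Q)-I(Q)=-H(Q_Y)$, every pair satisfies
\begin{equation}\label{eq:swap}
D(\tilde Q)+I(Q)+f(\tilde Q)-f(Q)=D(Q)+I(\tilde Q).
\end{equation}
The sphere-packing exponent is $\Esp(R)=\min\{D(Q):Q\in\mathcal Q(P),\ I(Q)\le R\}$, with $\min\emptyset=\infty$.

Running time counts arithmetic operations and comparisons. If $W$ is rational and $e^{nT}$ is rounded to a power of two, the same bounds hold for bit operations. Expected time refers to a uniform message and to the channel noise, for a fixed code.

\subsection{System Model and Background}

A code has codewords $\bx_1,\dots,\bx_M\in\mathcal X^n$. For an output $\by$, write
\[
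W_m(\by)=W^n(\by|\bx_m),\qquad Z_m(\by)=\sum_{l\ne m}W_l(\by).
\]
An erasure/list decoder lists message $m$ when $\by$ lies in a set $\mathcal R_m$. Its error probability and its mean number of incorrect listed messages are
\[
P_e=\frac1M\sum_m\sum_{\by\notin\mathcal R_m}W_m(\by),\qquad
L=\frac1M\sum_m\sum_{\by\in\mathcal R_m}Z_m(\by).
\]
When the sets $\mathcal R_m$ are disjoint, $L$ is the probability of undetected error. Forney's decoder compares $W_m$ with $e^{nT}Z_m$, and it minimizes $P_e+e^{nT}L$.

For random codes of rate $R$ and fixed composition $P$, the exact error exponent of that decoder is
\begin{equation}\label{eq:Estar}
E_e^*(R,T)=\min\bigl\{D(\tilde Q)+[I(Q)-R]_+:\ f(\tilde Q)-f(Q)-T\le[R-I(Q)]_+\bigr\},
\end{equation}
where the minimum is over pairs. This is the result of \cite{SBM11} in the form given in \cite[Section II]{WM14}, with its two cases written together. The accompanying list-size exponent there is $E_e^*(R,T)+T$; see also \cite{HWM14}. We call these two numbers \emph{Forney's exponents}.

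Our analysis leads to the convex program
\begin{equation}\label{eq:E}
E(R,T)=\min_{\text{pairs}}\Bigl\{D(\tilde Q)+\bigl[I(Q)-R+[f(\tilde Q)-f(Q)-T]_+\bigr]_+\Bigr\}.
\end{equation}
To compare the two expressions, let $E_{\min}(R)=\min_{\text{pairs}}\{D(\tilde Q)+I(Q)\}-R$. This is the list-size exponent of the trivial decoder that lists every codeword of positive likelihood. It equals $-R$ when all entries of $W$ are positive.

\begin{prop}\label{prop:same}
We have $E(R,T)=E_e^*(R,T)$ for all $T\ge0$. The equality also holds for $T<0$, unless $E(R,T)+T=E_{\min}(R)$.
\end{prop}

The excluded thresholds are of no interest, because the trivial decoder attains $E_{\min}(R)$ with $P_e=0$. It therefore suffices to attain the exponents $E(R,T)$ and $E(R,T)+T$.

\subsection{The Code Ensemble}\label{sec:ensemble}

Fix $0<R<I_W$. For a large prime $q$, set
\begin{equation}\label{eq:param}
\eta=(\ln q)^{-1/5},\quad b=\Bigl\lceil\frac{\ln q}{I_W-2\eta}\Bigr\rceil,\quad r=\frac{\ln q}{b},\quad n=qb,\quad K=\Bigl\lceil\frac{nR}{\ln q}\Bigr\rceil,\quad s=q-K.
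\end{equation}
All limits are taken as $q\to\infty$. Thus $r\to I_W$, $q=\Theta(n/\ln n)$, and
\begin{equation}\label{eq:red}
s\ln q=n(I_W-R)+o(n).
\end{equation}
The ratio of consecutive admissible lengths tends to one, so other lengths can be reached by padding.

The \emph{outer code} is the Reed--Solomon code of length $q$ and dimension $K$. A message is a polynomial $p\in\F_q[X]$ of degree less than $K$, and its outer codeword is $(p(i))_{i\in\F_q}$. There are $M=q^K\ge e^{nR}$ messages.

Let $P_b$ be a type of length $b$ within $O(1/b)$ of $P$, and let $\mathcal T_b$ be its type class. For each $i\in\F_q$, the $i$th \emph{inner code} is a map $x_i:\F_q\to\mathcal T_b$. An outer word $\ba\in\F_q^q$, whether a codeword or not, corresponds to the channel input $\bx(\ba)=(x_i(a_i))_{i\in\F_q}$. In the ensemble, the $q^2$ words $x_i(a)$ are independent and uniform on $\mathcal T_b$. A code is thus described by $O(n^2)$ bits and is encoded in polynomial time. The ensemble does not depend on $T$.

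\section{Bounding the Sum of Likelihoods}\label{sec:sum}

The results of this section hold for every choice of the inner codes. We begin with the algebraic tool.

\begin{lem}\label{lem:rs}
Let $q$ be prime, let $1\le K\le q$, and let $d\ge2$ be an integer with $d(\ln d+5)\le q$. For each $i\in\F_q$, let $\pi_i:\F_q\to[0,1]$ satisfy $\sum_a\pi_i(a)\le1$. Then at most $q^{2d+5}$ polynomials $p\in\F_q[X]$ of degree less than $K$ satisfy
\begin{equation}\label{eq:rs}
\prod_{i\in\F_q}\pi_i(p(i))\ \ge\ e^{8q}\,d^{-(q-K)}.
\end{equation}
They can all be found deterministically in time $q^{O(d)}$.
\end{lem}

For a random code of the same size, the expected number of solutions is at most one when the right side of \eqref{eq:rs} is $q^{-(q-K)}$. With $d=q^{1-o(1)}$, the lemma reaches this threshold up to a factor $e^{o(n)}$.

Fix $0<\alpha\le1$, and put
\[
d=\lfloor q^{\alpha}/\ln^2q\rfloor,\qquad J=(b+1)^{|\mathcal X||\mathcal Y|},\qquad
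\kappa_0=\bigl\lfloor\log_2\bigl(d^{s}e^{-8q}J^{-q}\bigr)\bigr\rfloor .
\]
Here $J$ bounds the number of joint types of length $b$. For large $q$, the hypothesis of Lemma \ref{lem:rs} holds and $\kappa_0\ge0$.

Split the output into blocks, $\by=(y_i)_{i\in\F_q}$, and let
\[
S_i(Q)=\{a\in\F_q:\hat Q_{x_i(a)y_i}=Q\}.
\]
A \emph{profile} is a sequence $\bQ=(Q_i)_{i\in\F_q}$ of joint types in $\mathcal Q(P_b)$ such that $Q_i$ has the $Y$-marginal of $y_i$. Its \emph{box} is $S(\bQ)=\prod_iS_i(Q_i)$. The boxes partition the outer words of positive likelihood, and all words in $S(\bQ)$ have the likelihood
\[
w(\bQ)=\exp\Bigl\{b\sum_if(Q_i)\Bigr\}.
\]
For a nonempty box, define $\kappa(\bQ)=\sum_i\lceil\log_2|S_i(Q_i)|\rceil$. Call the box \emph{small} if $\kappa(\bQ)\le\kappa_0$, and \emph{large} otherwise.

Let $\mathcal L_\alpha(\by)$ be the set of messages whose outer codeword lies in a small box. These are the isolated codewords mentioned in the Introduction. Define
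\begin{equation}\label{eq:Zhat}
\Theta(\by)=\sum_{\bQ\text{ large}}2^{\kappa(\bQ)-\kappa_0}\,w(\bQ),\qquad
\hat Z_m(\by)=\Theta(\by)+\sum_{l\in\mathcal L_\alpha(\by),\ l\ne m}W_l(\by).
\end{equation}
The decoder $\phi_{\alpha,T}$ has the regions
\begin{equation}\label{eq:decoder}
\mathcal R_m=\bigl\{\by:\ W_m(\by)>e^{nT}\hat Z_m(\by)\bigr\}.
\end{equation}

\begin{thm}\label{thm:sum}
For all sufficiently large $q$, all inner codes and all $\by$, the following hold.
\begin{enumerate}
\item[(a)] The set $\mathcal L_\alpha(\by)$ and the number $\Theta(\by)$ can be computed in time $q^{O(d)}$.
\item[(b)] A large box contains at most $2^{\kappa(\bQ)-\kappa_0}q^{2d+5}$ outer codewords. They can be listed in time $2^{\kappa(\bQ)-\kappa_0}q^{O(d)}$.
\item[(c)] For every $m$, we have $\max_{l\ne m}W_l(\by)\le\hat Z_m(\by)$ and $Z_m(\by)\le q^{2d+5}\hat Z_m(\by)$.
\end{enumerate}
\end{thm}

Since $q^{2d+5}=e^{o(n)}$, the decoder never underestimates Forney's sum on the exponential scale. In particular, every message that it lists passes Forney's own test with threshold $T-o(1)$. It remains to show that the overestimation costs nothing in the exponents.

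\section{Exponents and Decoding Time}\label{sec:main}

For $0\le\alpha\le1$, let
\[
R_\alpha=\alpha R+(1-\alpha)I_W .
\]
Thus $R_1=R$. From \eqref{eq:E}, $E(R_\alpha,T)\ge E(R,T)-(1-\alpha)(I_W-R)$. Our main result is the following.

\begin{thm}\label{thm:main}
Fix a DMC $W$, an input distribution $P$, a rate $0<R<I_W$, a real threshold $T$, and $0<\alpha\le1$. With probability tending to one over the inner codes, the decoder $\phi_{\alpha,T}$ has the following properties.
\begin{enumerate}
\item[(a)] Its error probability and list size satisfy
\[
P_e\le e^{-nE(R_\alpha,T)+o(n)},\qquad L\le e^{-n[E(R_\alpha,T)+T]+o(n)} .
\]
\item[(b)] If $T\ge0$, it lists at most one message, and it runs in time $\exp\{O(n^\alpha/\ln n)\}$ on every output.
\item[(c)] If $T<0$ and $\alpha=1$, it produces its entire list in expected time at most
\[
e^{o(n)}\max\bigl\{1,\ e^{-n[E(R,T)+T]}\bigr\}.
\]
\end{enumerate}
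\end{thm}

With $\alpha=1$, Theorem \ref{thm:main} and Proposition \ref{prop:same} give Forney's exponents. Part (c) uses expected time because individual lists may be exponentially long even when $L$ is exponentially small. When $E(R,T)+T<0$, the bound in (c) has the same exponent as the random coding list size.

\section{Early Acceptance in the Erasure Mode}\label{sec:early}

The inner rate $r$ is slightly below $I_W$, so the transmitted message can usually be found in polynomial time. The issue is how much work must be done before that candidate is trusted. We first apply a test that ignores the competing codewords, in the manner of the output-only thresholds of \cite{WM14}.

Call a symbol $a$ \emph{strong} in block $i$ if $I(\hat Q_{x_i(a)y_i})\ge r+\eta$. For $0\le\beta<1$ and $T\ge0$, the decoder $\psi_{\beta,T}$ acts as follows.
\begin{enumerate}
\item In each block, choose a strong symbol if there is one, and an arbitrary symbol otherwise. Decode the resulting word up to half the minimum distance of the outer code. This gives at most one candidate $\hat m$.
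\item Check that the outer codeword of $\hat m$ is strong in at least $(1-\eta)q$ blocks.
\item If $\beta>0$, check also that $\mathcal L_\beta(\by)$ contains no message other than $\hat m$.
\item If there is a candidate and it passes the checks, output it. Otherwise run $\phi_{1,T}$.
\end{enumerate}

\begin{thm}\label{thm:early}
Let $0<R<I_W$, $T\ge0$ and $0\le\beta<1$, and suppose that
\begin{equation}\label{eq:cond}
E(R,T)+T\ \le\ I_W-R+\Esp(R_\beta).
\end{equation}
With probability tending to one over the inner codes, $\psi_{\beta,T}$ satisfies
\[
P_e\le e^{-nE(R,T)+o(n)},\qquad L\le e^{-n[E(R,T)+T]+o(n)}.
\]
Its expected time is polynomial in $n$ if $\beta=0$, and is $\exp\{O(n^\beta/\ln n)\}$ if $\beta>0$. Its worst-case time is $e^{o(n)}$.
\end{thm}

Since $\Esp(R_0)=0$, the polynomial case is $E(R,T)+T\le I_W-R$. The first test alone guarantees the undetected-error exponent $I_W-R$. The term $\Esp(R_\beta)$ is what is gained by searching for competitors on typical outputs.

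\section{Numerical Example}\label{sec:example}

Consider the binary symmetric channel with crossover probability $p=0.01$, which is also used in \cite{WM14}, and uniform $P$. Let $h$ and $D_2$ be the binary entropy and divergence, and let $\lambda=\ln((1-p)/p)$. We take $R=\ln2-h(\delta)$ with $\delta=0.05$. Then $R\approx0.4946$ nats, which is above the critical rate, and $I_W-R\approx0.1425$.

By symmetry and convexity, the minimum in \eqref{eq:E} is attained by two symmetric channels. The Karush--Kuhn--Tucker conditions then give
\[
E(R,T)=D_2(\delta-T/\lambda\,\|\,p),\qquad 0\le T\le\lambda(\delta-p)\approx0.1838 .
\]
Table \ref{tab} shows the exponents and the expected times guaranteed by Theorem \ref{thm:early}. The expected time is polynomial for $T$ up to about $0.138$. The function $E(R,T)+T$ increases strictly on the above interval, and its final value is $I_W-R+\Esp(R)$. Hence every threshold with a positive error exponent satisfies \eqref{eq:cond} for some $\beta<1$.

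\begin{table}[h]
\centering
\caption{Exponents and expected time for $p=0.01$ and $R\approx0.4946$.}\label{tab}
\begin{tabular}{c|c|c|c}
$T$ & $E(R,T)$ & $E(R,T)+T$ & expected time at most\\ \hline
$0$ & $0.0413$ & $0.0413$ & polynomial\\
$0.05$ & $0.0247$ & $0.0747$ & polynomial\\
$0.10$ & $0.0112$ & $0.1112$ & polynomial\\
$0.15$ & $0.0022$ & $0.1522$ & $\exp(n^{0.48})$\\
$0.16$ & $0.0012$ & $0.1612$ & $\exp(n^{0.67})$
\end{tabular}
\end{table}

\appendices
\section{Proofs}

\begin{IEEEproof}[Proof of Proposition \ref{prop:same}]
Write $\xi=f(\tilde Q)-f(Q)-T$. On pairs with $\xi\le[R-I(Q)]_+$, the objectives in \eqref{eq:Estar} and \eqref{eq:E} coincide. Hence $E\le E_e^*$, with equality if a minimizer of \eqref{eq:E} satisfies this constraint.

Suppose that a minimizer violates it. Then $\xi>0$ and $I(Q)-R+\xi>0$, and both inequalities persist in a neighborhood. By \eqref{eq:swap}, the objective in that neighborhood is $D(Q)+I(\tilde Q)-R-T$. This function is convex on the convex set of pairs, so our local minimizer is a global one. Therefore $E(R,T)+T=E_{\min}(R)$. Interchanging $\tilde Q$ and $Q$ gives another pair, so
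\[
D(Q)+I(\tilde Q)\le D(\tilde Q)+I(Q).
\]
By \eqref{eq:swap}, this says that $\xi+T\le0$. As $\xi>0$, we must have $T<0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:rs}]
Let $p^{[j]}$ be the $j$th Hasse derivative, defined by $p(X+u)=\sum_jp^{[j]}(X)u^j$. For a polynomial $F(X,Y_0,\dots,Y_d)$, write $F[p]=F(X,p,p^{[1]},\dots,p^{[d]})$. We construct a nonzero $F$ such that $F[p]=0$ for every $p$ satisfying \eqref{eq:rs}, and then we solve this equation.

\emph{Step 1: the interpolation conditions.}
For a vector $c=(c_1,\dots,c_d)$ of non-negative integers, put
\[
Y^c=\prod_{j=1}^dY_j^{c_j},\qquad |c|=\sum_jc_j,\qquad \omega(c)=\sum_jjc_j .
\]
Let $B=d(\ln d+3)$, and let $\mathcal V$ be the $\F_q$-span of the monomials
\[
X^{k}Y_0^{k_0}Y^c,\qquad 0\le k<qd,\quad 0\le k_0<d,\quad |c|\le B .
\]
Every $F\in\mathcal V$ has total degree less than $d(\ln d+4)<q$ in $Y_0,\dots,Y_d$. If $\deg p<K$, then
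\begin{equation}\label{eq:deg}
\deg F[p]<qd+Kd(\ln d+4)\le q^2 .
\end{equation}

Give the point $(i,a)$ the multiplicity $\mu_i(a)=\lceil d\,[\ln(d\pi_i(a))-3]_+\rceil$, which is zero if $\pi_i(a)=0$. We use only two properties of it:
\begin{equation}\label{eq:mult}
\mu_i(a)\ge d\ln(d\pi_i(a))-3d,\qquad\text{and}\qquad e^{\mu_i(a)/d}\le d\pi_i(a)/5\ \text{ if }\mu_i(a)>0 .
\end{equation}
The slack in \eqref{eq:mult} allows the logarithms to be computed approximately. For each $(i,a)$, expand
\begin{equation}\label{eq:local}
F\Bigl(i+u,\ a+v-\sum_{j=1}^d(-u)^jY_j,\ Y_1,\dots,Y_d\Bigr)
\end{equation}
as a polynomial in $u,v,Y_1,\dots,Y_d$. We require that the coefficient of $u^kv^lY^c$ vanish whenever $k+(d+1)l<\mu_i(a)$. These are homogeneous linear conditions on $F$.

\emph{Step 2: there is a nonzero solution.}
For an integer $t\ge0$, let $\mathcal V_t$ be the span of the monomials of $\mathcal V$ with $\omega(c)\le t$. Let $N(t)$ be the number of all vectors $c$ with $\omega(c)\le t$, with no restriction on $|c|$. We compare the numbers of unknowns and conditions after averaging over $t$ with the weights $e^{-t/d}$. Put
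\[
G=\sum_{t\ge0}e^{-t/d}N(t)=\frac1{1-e^{-1/d}}\sum_ce^{-\omega(c)/d}<\infty .
\]

Draw $c$ at random with probability proportional to $e^{-\omega(c)/d}$. The $c_j$ are then independent geometric variables, with
\[
\E c_j=\frac1{e^{j/d}-1}\le\frac dj,\qquad \operatorname{Var}c_j=\frac1{4\sinh^2(j/2d)}\le\frac{d^2}{j^2}.
\]
So $|c|$ has mean at most $d(\ln d+1)$ and variance less than $2d^2$. Chebyshev's inequality gives $\Prob\{|c|\le B\}\ge1/2$. Consequently,
\begin{equation}\label{eq:unknowns}
\sum_{t\ge0}e^{-t/d}\dim\mathcal V_t=qd^2\,G\,\Prob\{|c|\le B\}\ \ge\ \tfrac12\,qd^2G .
\end{equation}

In \eqref{eq:local}, every new factor $Y_j$ comes with the factor $u^j$. Hence, for $F\in\mathcal V_t$, only monomials $u^kv^lY^c$ with $\omega(c)\le t+k$ occur. A point of multiplicity $\mu$ therefore imposes at most
\[
\sum_{k+(d+1)l<\mu}N(t+k)
\]
conditions on $\mathcal V_t$. Since $\sum_{t\ge0}e^{-t/d}N(t+k)\le e^{k/d}G$, the weighted sum of this number over $t$ is at most
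\[
G\sum_{k+(d+1)l<\mu}e^{k/d}\ \le\ G\sum_{l\ge0}d\,e^{(\mu-(d+1)l)/d}\ \le\ 2d\,e^{\mu/d}G .
\]
Points of multiplicity zero impose nothing. By \eqref{eq:mult} and $\sum_a\pi_i(a)\le1$, the total over all points is at most $\frac25qd^2G$. This is less than \eqref{eq:unknowns}. So for some $t$ there are more unknowns than conditions, and a nonzero solution $F\in\mathcal V$ exists. The linear system on $\mathcal V$ has size $q^{O(d)}$, and Gaussian elimination finds a solution in time $q^{O(d)}$.

\emph{Step 3: $F[p]=0$.}
Let $p(i)=a$. Expanding $p$ about $i+u$ gives
\[
a=\sum_{j\ge0}(-u)^jp^{[j]}(i+u).
\]
Thus $F[p](i+u)$ is obtained from \eqref{eq:local} by substituting $Y_j=p^{[j]}(i+u)$ and a polynomial $v=v(u)$ divisible by $u^{d+1}$. By the interpolation conditions, $F[p]$ vanishes at $i$ to order at least $\mu_i(a)$. If $p$ satisfies \eqref{eq:rs}, then \eqref{eq:mult} gives
\[
\sum_i\mu_i(p(i))\ \ge\ d\bigl[q\ln d+8q-(q-K)\ln d-3q\bigr]=d\,(K\ln d+5q).
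\]
This exceeds the degree in \eqref{eq:deg}. Hence $F[p]=0$.

\emph{Step 4: solving the equation.}
We use the power series method of Kopparty \cite{Kopparty15}. Let $F_0=F$. As long as $F_t$ involves some $Y$-variable, let $F_{t+1}$ be its partial derivative with respect to the one of highest index. The $Y$-degrees are less than the characteristic $q$, so all these polynomials are nonzero. After fewer than $q$ steps we reach a nonzero polynomial in $X$ alone.

Let $F[p]=0$ and $\deg p<K$. Then there is $t$ with $F_t[p]=0$ and $F_{t+1}[p]\ne0$. Let $Y_j$ be the highest variable in $F_t$. The polynomial $F_{t+1}$ lies in $\mathcal V$, so by \eqref{eq:deg} there is $z\in\F_{q^2}$ with $F_{t+1}[p](z)\ne0$. Write $p(z+u)=\sum_kp_ku^k$. The number $A=F_{t+1}[p](z)$ is determined by $z,p_0,\dots,p_j$. For $k\ge1$, the coefficient of $u^k$ in $F_t[p](z+u)$ has the form
\[
\binom{j+k}{j}A\,p_{j+k}+\bigl(\text{a polynomial in }z,p_0,\dots,p_{j+k-1}\bigr).
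\]
This coefficient is zero, and the binomial coefficient is nonzero modulo $q$ when $j+k<K\le q$. The remaining coefficients of $p$ are therefore determined one after another by $(t,z,p_0,\dots,p_j)$. There are at most $q\cdot q^2\cdot q^{2(d+1)}=q^{2d+5}$ such tuples. We try all of them, and keep the resulting polynomials that lie in $\F_q[X]$ and satisfy \eqref{eq:rs}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:sum}]
(a) Put $\pi_i(a)=1/(J|S_i(Q)|)$ if $a\in S_i(Q)$ for some $Q\in\mathcal Q(P_b)$, and $\pi_i(a)=0$ otherwise. These weights sum to at most one for each $i$. A word in a small box has weight at least
\[
J^{-q}2^{-\kappa_0}\ge e^{8q}d^{-s}.
\]
One application of Lemma \ref{lem:rs} therefore finds all of $\mathcal L_\alpha(\by)$. To compute $\Theta$, form the polynomial
\[
\prod_i\ \sum_{Q\in\mathcal Q(P_b):\,S_i(Q)\ne\emptyset}e^{bf(Q)}\,z^{\lceil\log_2|S_i(Q)|\rceil},
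\]
which has degree $O(n)$. Then $\Theta$ is the sum, over $k>\kappa_0$, of $2^{k-\kappa_0}$ times the coefficient of $z^k$. This takes polynomial time.

(b) Let $\kappa_i=\lceil\log_2|S_i(Q_i)|\rceil$. Choose integers $0\le t_i\le\kappa_i$ with $\sum_it_i=\kappa(\bQ)-\kappa_0$. Split $S_i(Q_i)$ into at most $2^{t_i}$ sets of size at most $2^{\kappa_i-t_i}$. This splits the box into at most $2^{\kappa(\bQ)-\kappa_0}$ product sets, each with at most $2^{\kappa_0}\le e^{-8q}d^s$ words. Apply Lemma \ref{lem:rs} to each product set, with $\pi_i$ uniform on its $i$th factor.

(c) A codeword $l\ne m$ of positive likelihood lies in a small or a large box. In the first case $W_l$ is a term of $\hat Z_m$. In the second case $W_l\le\Theta$. This proves the first inequality. By (b), the codewords in large boxes have total likelihood at most $q^{2d+5}\Theta$, which proves the second.
\end{IEEEproof}

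\medskip
The remaining proofs use the following standard facts \cite{CK11}.
\begin{itemize}
\item For an input in $\mathcal T_b$, the channel output has joint type $Q$ with it with probability at most $e^{-bD(Q)}$.
\item For a fixed $y$, a uniform word of $\mathcal T_b$ has joint type $Q$ with $y$ with probability at most $Je^{-bI(Q)}$.
\item A binomial variable reaches a level $t$ that is at least six times its mean with probability at most $2^{-t}$.
\end{itemize}
The factors $J^q$, $e^{O(q)}$ and $q^{O(d)}$ are all $e^{o(n)}$. From \eqref{eq:red},
\begin{equation}\label{eq:ds}
d^{s}=e^{n(I_W-R_\alpha)+o(n)},\qquad 2^{\kappa_0}=e^{n(I_W-R_\alpha)+o(n)} .
\end{equation}
The functions $D$, $I$ and $f$ are continuous on the compact set of joint distributions that vanish where $W$ does. Hence $E(R,T)$ and $\Esp(R)$ are lower semicontinuous in $(P,R)$. This lets us pass from $P_b$ to $P$ in lower bounds on exponents.

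We consider two experiments. In both, the inner codes are random, $\bx(\bc)$ is transmitted, and $\by$ is received.
\begin{itemize}
\item In the first, $\bc$ is a fixed outer codeword. The \emph{competitors} are the other outer codewords.
\item In the second, $\bc$ is uniform on $\F_q^q$ and independent of the inner codes. The competitors are all outer codewords.
\end{itemize}
Let $\E'$ denote expectation conditioned on $(\bx(\bc),\by)$. A set $\mathcal B\subseteq\F_q^q$ determined by the inner codes and $\by$ is called \emph{symmetric} if relabeling the symbols of any inner code relabels $\mathcal B$ in the same way. A box is symmetric, and so is the union of the small boxes.

\begin{lem}\label{lem:first}
In either experiment, the $\E'$-expected number of competitors in a symmetric set $\mathcal B$ is at most $4q^{-s}\,\E'|\mathcal B|$.
\end{lem}

\begin{IEEEproof}
Given $\bc$ and $(\bx(\bc),\by)$, the unused inner words are independent and identically distributed. So the probability that $\ba\in\mathcal B$ is a function $g(U)$ of the set $U=\{i:a_i\ne c_i\}$, and this function does not depend on $\bc$. Thus
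\[
\E'|\mathcal B|=\sum_U(q-1)^{|U|}g(U).
\]
In the first experiment, no competitor has $|U|\le s$. For larger $U$, at most $q^{|U|-s}$ codewords agree with $\bc$ outside $U$. Moreover $q^{|U|}\le4(q-1)^{|U|}$, since $|U|\le q$. In the second experiment, $\bc$ is independent of $(\bx(\bc),\by)$. The expected number of codewords that differ from $\bc$ exactly on $U$ is then $q^{-s}(q-1)^{|U|}$. Summing over $U$ proves both cases.
\end{IEEEproof}

\begin{lem}\label{lem:cost}
In either experiment, let $\hat Z$ be $\Theta(\by)$ plus the total likelihood of the competitors in small boxes. Then
\[
\E\min\Bigl\{1,\ \frac{e^{nT}\hat Z}{W^n(\by|\bx(\bc))}\Bigr\}\le e^{-nE(R_\alpha,T)+o(n)} .
\]
\end{lem}

\begin{IEEEproof}
Condition on $(\bx(\bc),\by)$, and let $\tilde{\bQ}$ be the profile of $\bc$. Write $\hat Z=\sum_{\bQ}\hat N(\bQ)w(\bQ)$. Here $\hat N(\bQ)$ is the number of competitors in the box if the box is small, is $2^{\kappa(\bQ)-\kappa_0}$ if it is large, and is zero if it is empty.

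Since $2^{\kappa(\bQ)}\le2^q|S(\bQ)|$, Lemma \ref{lem:first} gives
\begin{align*}
\E'\hat N(\bQ)&\le\bigl(4q^{-s}+2^{q-\kappa_0}\bigr)\,\E'|S(\bQ)|\\
&\le e^{-n(I_W-R_\alpha)+o(n)}\prod_i\Bigl(\I\{Q_i=\tilde Q_i\}+Je^{b(r-I(Q_i))}\Bigr).
\end{align*}
Expand the product. Its nonzero terms are indexed by the sets $U\subseteq\F_q$ such that $Q_i=\tilde Q_i$ outside $U$, the second summand being chosen on $U$. For such a set, define
\[
Q^U=\frac1q\sum_{i\in U}Q_i+\Bigl(1-\frac{|U|}q\Bigr)P_b\times W,\qquad
\tilde Q^U=\frac1q\sum_{i\in U}\tilde Q_i+\Bigl(1-\frac{|U|}q\Bigr)P_b\times W .
\]
These belong to $\mathcal Q(P_b)$ and have the same $Y$-marginal. Both $r$ and $I(P_b\times W)$ tend to $I_W$. So, by convexity of $I$,
\[
I(Q^U)\le I_W+\frac1q\sum_{i\in U}\bigl(I(Q_i)-r\bigr)+o(1).
\]
It follows that
\begin{equation}\label{eq:count}
\E'\hat N(\bQ)\le\sum_Ue^{-n[I(Q^U)-R_\alpha]+o(n)} .
\end{equation}
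For each of these sets $U$, linearity of $f$ and convexity of $D$ give
\begin{equation}\label{eq:ratio}
\theta:=\frac{e^{nT}w(\bQ)}{w(\tilde{\bQ})}=e^{-n[f(\tilde Q^U)-f(Q^U)-T]},\qquad
e^{-b\sum_iD(\tilde Q_i)}\le e^{-nD(\tilde Q^U)} .
\end{equation}

The number $\hat N(\bQ)$ is a non-negative integer. Hence $\min\{1,\theta\hat N\}=\min\{1,\min\{1,\theta\}\hat N\}$, and Jensen's inequality gives
\[
\E'\min\{1,\theta\hat N(\bQ)\}\le\min\bigl\{1,\ \min\{1,\theta\}\,\E'\hat N(\bQ)\bigr\}.
\]
The function $\min\{1,\cdot\}$ is subadditive, and the profile $\tilde{\bQ}$ has probability at most $e^{-b\sum_iD(\tilde Q_i)}$. By \eqref{eq:count} and \eqref{eq:ratio}, the expectation in the lemma is therefore at most
\[
e^{o(n)}\sum_{\tilde{\bQ},\bQ,U}\exp\Bigl\{-nD(\tilde Q^U)-n\bigl[I(Q^U)-R_\alpha+[f(\tilde Q^U)-f(Q^U)-T]_+\bigr]_+\Bigr\}.
\]
There are at most $J^{2q}2^q=e^{o(n)}$ terms. Each exponent is a value of the objective in \eqref{eq:E}, at rate $R_\alpha$ and composition $P_b$. Lower semicontinuity completes the proof.
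\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
We bound ensemble averages. By Markov's inequality, a non-negative quantity exceeds $n$ times its average with probability at most $1/n$. This gives the statements about individual codes.

(a) Outside $\mathcal R_m$ we have $W_m=\min\{W_m,e^{nT}\hat Z_m\}$. Inside $\mathcal R_m$, Theorem \ref{thm:sum}(c) gives
\[
e^{nT}Z_m\le q^{2d+5}e^{nT}\hat Z_m=q^{2d+5}\min\{W_m,e^{nT}\hat Z_m\}.
\]
Hence every code satisfies
\[
P_e+e^{nT}L\le q^{2d+5}\,\frac1M\sum_m\sum_{\by}\min\bigl\{W_m(\by),\,e^{nT}\hat Z_m(\by)\bigr\}.
\]
By Lemma \ref{lem:cost} for the first experiment, the right side has ensemble average at most $e^{-nE(R_\alpha,T)+o(n)}$.

(b) Let $T\ge0$. By Theorem \ref{thm:sum}(c), a listed message has a strictly larger likelihood than every other message, so there is at most one. A message whose codeword is in a large box has $W_m\le\Theta\le\hat Z_m$, and is not listed. It thus suffices to test the members of $\mathcal L_\alpha(\by)$. The time is $q^{O(d)}=\exp\{O(q^\alpha/\ln q)\}$.

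(c) Test the members of $\mathcal L_1(\by)$ directly. For all other messages, $\hat Z_m$ has the common value
\[
\hat Z(\by)=\Theta(\by)+\sum_{l\in\mathcal L_1(\by)}W_l(\by).
\]
Go through the at most $J^q$ profiles. Whenever a box is large and $w(\bQ)>e^{nT}\hat Z(\by)$, list its codewords by Theorem \ref{thm:sum}(b). Since $\alpha=1$, we have $2^{\kappa(\bQ)-\kappa_0}\le e^{o(n)}q^{-s}|S(\bQ)|$. The time is therefore at most $e^{o(n)}(1+A(\by))$, where
\[
A(\by)=q^{-s}\sum_{\ba\in\F_q^q}\I\bigl\{W^n(\by|\bx(\ba))>e^{nT}\hat Z(\by)\bigr\}.
\]
By Theorem \ref{thm:sum}(b), the output $\by$ has probability $M^{-1}\sum_lW_l(\by)\le M^{-1}q^{2d+5}\hat Z(\by)$. Also $M^{-1}q^{-s}=q^{-q}$. So, for a fixed code, the mean of $A$ is at most
\[
q^{2d+5}\,e^{-nT}\,q^{-q}\sum_{\ba}\sum_{\by}\min\bigl\{W^n(\by|\bx(\ba)),\ e^{nT}\hat Z(\by)\bigr\}.
\]
By Lemma \ref{lem:cost} for the second experiment, its ensemble average is at most $e^{-n[E(R,T)+T]+o(n)}$.
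\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:early}]
We work in the first experiment, with transmitted message $m$. When $\beta>0$, the quantities $d$ and $\kappa_0$ and the term ``small'' refer to the parameter $\beta$. For a fixed $y_i$, the expected number of strong symbols other than $c_i$ is at most
\begin{equation}\label{eq:strong}
qJ^2e^{-b(r+\eta)}=J^2e^{-b\eta}.
\end{equation}

\emph{Running time.}
Call a block good if $c_i$ is its only strong symbol. By Chebyshev's inequality, the joint type of the transmitted block and $y_i$ is within $b^{-1/3}$ of $P\times W$, in $\ell_1$ distance, except with probability $O(b^{-1/3})$. Its mutual information is then at least $I_W-O(b^{-1/3}\ln b)$. For large $q$ this exceeds $I_W-\eta\ge r+\eta$, because $\eta=\Theta(b^{-1/5})$. Together with \eqref{eq:strong}, this shows that a block fails to be good with probability at most $\eta/6$. The blocks are independent in the ensemble. So, except with probability $2^{-\eta q}$, at least $(1-\eta)q$ of them are good. Since $\eta q\le s/2$ for large $q$, Step 1 then returns $m$, and $m$ passes Step 2.

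For $\beta>0$, the union of the small boxes has at most $J^q2^{\kappa_0}\le d^s$ words. By Lemma \ref{lem:first}, it contains a competitor with probability at most
\[
4(d/q)^s=e^{-n(1-\beta)(I_W-R)+o(n)} .
\]
Hence $\phi_{1,T}$ is called with probability at most $2\cdot2^{-\eta q}$ for large $q$. A call takes time $\exp\{O(q/\ln q)\}$, and $\eta\ln q\to\infty$. Its contribution to the expected time thus tends to zero. Steps 1 and 2 take polynomial time, and Step 3 takes time $\exp\{O(n^\beta/\ln n)\}$.

\emph{Exponents.}
Let $\varepsilon$ be the probability that a wrong candidate passes the checks. Compared with $\phi_{1,T}$, each of $P_e$ and $L$ grows by at most $\varepsilon$. In view of \eqref{eq:cond} and $T\ge0$, it suffices to show that, with probability tending to one over the inner codes,
\begin{equation}\label{eq:eps}
\varepsilon\le e^{-n[I_W-R+\Esp(R_\beta)]+o(n)} .
\end{equation}
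If $\Esp(R_\beta)=\infty$, it may be replaced here and below by any finite number.

Let $\mathcal B$ be the set of outer words that are strong in at least $(1-\eta)q$ blocks. It is symmetric, and \eqref{eq:strong} gives
\[
\E'|\mathcal B|\le2^q\,q^{\eta q}\,(1+J^2e^{-b\eta})^q=e^{o(n)} .
\]
By Lemma \ref{lem:first} and \eqref{eq:red}, for every value of $(\bx(\bc),\by)$,
\begin{equation}\label{eq:test1}
\Prob\bigl\{\text{some competitor lies in }\mathcal B\ \big|\ \bx(\bc),\by\bigr\}\le e^{-n(I_W-R)+o(n)} .
\end{equation}
With Markov's inequality, this proves \eqref{eq:eps} for $\beta=0$.

Let $\beta>0$. Call the inner codes \emph{even} if, for all $i$, all $y_i\in\mathcal Y^b$ and all $Q$,
\[
|S_i(Q)|\le Jb^2\,e^{b[r-I(Q)]_+}.
\]
Each $|S_i(Q)|$ is binomial with mean at most $Je^{b(r-I(Q))}$, so each inequality fails with probability at most $2^{-b^2}$. There are $e^{O(b)}$ inequalities. The inner codes are therefore even with probability tending to one.

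A wrong candidate can pass Step 3 only if $m\notin\mathcal L_\beta(\by)$, that is, only if the profile $\tilde{\bQ}$ of $\bc$ has $\kappa(\tilde{\bQ})>\kappa_0$. For even inner codes, \eqref{eq:ds} shows that this implies
\begin{equation}\label{eq:miss}
\frac1q\sum_i[r-I(\tilde Q_i)]_+\ \ge\ I_W-R_\beta-\delta_n ,
\end{equation}
for a deterministic sequence $\delta_n\to0$. The event \eqref{eq:miss} depends only on $(\bx(\bc),\by)$. On this event, take $U=\{i:I(\tilde Q_i)<r\}$ and form $\tilde Q^U$ as in the proof of Lemma \ref{lem:cost}. Convexity gives
\[
I(\tilde Q^U)\le R_\beta+o(1),\qquad \frac1q\sum_iD(\tilde Q_i)\ge D(\tilde Q^U).
\]
Summing over the $e^{o(n)}$ profiles, and using lower semicontinuity, we find that \eqref{eq:miss} has probability at most $e^{-n\Esp(R_\beta)+o(n)}$. Multiplying by \eqref{eq:test1} bounds the ensemble average of $\varepsilon\cdot\I\{\text{the inner codes are even}\}$ by the right side of \eqref{eq:eps}. Markov's inequality, applied to this quantity and to the expected time, completes the proof.
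\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{Forney68} G. D. Forney, Jr., ``Exponential error bounds for erasure, list, and decision feedback schemes,'' \emph{IEEE Trans. Inf. Theory}, vol. 14, no. 2, pp. 206--220, 1968.

\bibitem{SBM11} A. Somekh-Baruch and N. Merhav, ``Exact random coding exponents for erasure decoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 10, pp. 6444--6454, 2011.

\bibitem{Hashimoto99} T. Hashimoto, ``Composite scheme LR+Th for decoding with erasures and its effective equivalence to Forney's rule,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, no. 1, pp. 78--93, 1999.

\bibitem{WM14} N. Weinberger and N. Merhav, ``Simplified erasure/list decoding,'' arXiv:1412.1964, 2014.

\bibitem{Forney66} G. D. Forney, Jr., \emph{Concatenated Codes}. MIT Press, 1966.

\bibitem{BZ82} E. L. Blokh and V. V. Zyablov, \emph{Linear Concatenated Codes} (in Russian). Nauka, 1982.

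\bibitem{WL08} Z. Wang and J. Luo, ``Approaching Blokh-Zyablov error exponent with linear-time encodable/decodable codes,'' arXiv:0808.3756, 2008.

\bibitem{Thommesen87} C. Thommesen, ``Error-correcting capabilities of concatenated codes with MDS outer codes on memoryless channels with maximum-likelihood decoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 33, no. 5, pp. 632--640, 1987.

\bibitem{BCPZZ26} J. Brakensiek, Y. Chen, A. Putterman, Z. Zhang, and K. Z. Zheng, ``Algorithmic list decoding of Reed-Solomon codes up to capacity,'' arXiv:2609.08005, 2026.

\bibitem{Jeronimo26} F. G. Jeronimo, ``Algorithmic list decoding at capacity and optimal proximity gaps for Reed-Solomon codes,'' preprint, 2026.

\bibitem{LDPC27} ``List decoding binary LDPC codes up to capacity in subexponential time,'' arXiv:2612.45669.

\bibitem{GYMD23} K. Galligan, P. Yuan, M. M\'edard, and K. R. Duffy, ``Upgrade error detection to prediction with GRAND,'' in \emph{Proc. IEEE GLOBECOM}, 2023.

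\bibitem{KV03} R. Koetter and A. Vardy, ``Algebraic soft-decision decoding of Reed-Solomon codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, no. 11, pp. 2809--2825, 2003.

\bibitem{HWM14} W. Huleihel, N. Weinberger, and N. Merhav, ``Erasure/list random coding error exponents are not universally achievable,'' arXiv:1410.7005, 2014.

\bibitem{Kopparty15} S. Kopparty, ``List-decoding multiplicity codes,'' \emph{Theory of Computing}, vol. 11, pp. 149--182, 2015.

\bibitem{CK11} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge University Press, 2011.

\end{thebibliography}

\end{document}
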